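\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Rel}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\indic}[1]{\mathbb{I}\{#1\}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionp}{Assumption 5$'$}

\title{A short convergence proof for expectile-sensitive policy gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-horizon reinforcement learning (RL) in which the objective is an expectile of the cumulative cost. Patel, Gupte, Pachal, Prashanth and Bhat proved a non-asymptotic stationarity bound for a policy gradient algorithm in this setting. We give a shorter, self-contained proof under the same assumptions. First, we obtain the policy gradient theorem by substituting the predicted first-order value of the expectile into its defining equation. Next, we compare the gradient formula under two arbitrary probability measures, using a one-line identity. This comparison gives both the smoothness of the objective and the $O(1/m)$ mean-squared error (MSE) of the gradient estimate from $m$ trajectories. Further, deleting two sample points replaces the Dvoretzky--Kiefer--Wolfowitz inequality. Finally, the usual descent argument gives the stationarity bound, with smaller constants.
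\end{abstract}

\section{Introduction}\label{sec:intro}

Risk-sensitive RL replaces the expected cost of a policy by a criterion that also responds to unfavorable outcomes. The expectile of \citet{newey} is one such criterion. \citet{patel} proposed the expectile-sensitive policy gradient (ESPG) algorithm for minimizing it. Their main result (Theorem 10 there) states that, after $N$ iterations, the expected squared norm of the projected gradient is $O(1/\sqrt N)$. Most of the proof lies in three supporting results: a policy gradient theorem, a smoothness lemma, and an MSE bound for the gradient estimator (their Theorem 7, Lemma 1 and Theorem 9). The obstacle in each is that the expectile is defined implicitly, through a function with a kink.

We prove the main result and all three supporting results from first principles. The simplifications are as follows.

\textbf{Policy gradient theorem:} The original proof differentiates the defining equation in each of its two arguments, derives an a priori bound on the motion of the root, and controls a mixed increment. We only check that the predicted root leaves a residual of smaller order. This takes one application of dominated convergence.

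\textbf{Smoothness and gradient estimation:} The original treats these separately, and each time estimates a numerator and a denominator. We observe that both ask how one functional changes with the underlying measure. A single deterministic inequality (Lemma~\ref{lem:compare}) answers both questions.

\textbf{Expectile estimation:} The estimated expectile depends on the samples with which it is compared. The original handles this by uniform convergence of the empirical distribution function, namely the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart}. We use monotonicity instead: deleting samples that lie between the true and estimated expectiles can only move the estimate further from the truth.

\textbf{Related work.}
The algorithm, the gradient formula and the form of the guarantees are due to \citet{patel}, whose proof is the only earlier one we know. Inequality \eqref{eq:residual} and its use in \eqref{eq:mse} are standard. They appear in \citet{patel}, following \citet{ghosh}; see \citet{gupte} for related bounds on shortfall risk and its gradient. Locating the root of a monotone equation by testing a trial point is a classical device in M-estimation \citep{huber}. Deleting samples to gain independence is familiar from stability analysis \citep{bousquet}. Our final descent step is that of \citet{ghadimi}, and is essentially the one in \citet{patel}.

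The view of an expectile as a weighted mean goes back to \citet{newey}. Likelihood-ratio gradients are used by \citet{williams} and, under a reweighted measure, by \citet{tamar} for coherent risk. \citet{kz} prove that the expectile is differentiable as a function of the distribution when there is no atom at the expectile. \citet{luo} optimize dynamic expectiles, which is a different objective. None of these results is assumed in our proofs.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:evaluation} treats expectile estimation, and Section~\ref{sec:optimization} treats optimization, ending with the main result, Theorem~\ref{thm:main}. The appendices contain the proofs.

\section{Problem formulation}\label{sec:problem}

Consider a Markov decision process with horizon $T$ and policies $\pi_\theta$, where $\theta$ ranges over a nonempty closed convex set $\Theta\subseteq\Rel^d$. Derivatives are taken relative to $\Theta$, and norms are Euclidean. Let $P_\theta$ be the law that $\pi_\theta$ induces on the space $\T$ of trajectories of states, actions and costs, and let $\Exp_\theta$ be its expectation. The cumulative discounted cost is a function $F:\T\to\Rel$. The score of a trajectory $\tau$ is
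\[
g_\theta(\tau)=\sum_{t=0}^{T-1}\nabla_\theta\log\pi_\theta(a_t|s_t).
\]

\textbf{Risk-sensitive objective.} Fix $\nu\in(0,1)$ and put
\[
l'_\nu(x)=\nu\indic{x>0}+(1-\nu)\indic{x\le0},\qquad l_\nu(x)=x\,l'_\nu(x).
\]
Let $\delta=\min\{\nu,1-\nu\}$ and $\kappa=(1-\delta)/\delta\ge1$. Then $l_\nu$ is continuous and piecewise linear, with slopes $\delta$ and $\kappa\delta<1$. For an integrable random variable $X$, the continuous function $k\mapsto\Exp[l_\nu(X-k)]$ therefore decreases at rate at least $\delta$. Its unique zero $\xi$ is the \emph{expectile} of $X$, and
\begin{equation}\label{eq:residual}
\delta\,|\xi-k|\le\big|\Exp[l_\nu(X-k)]\big|\qquad\text{for every }k\in\Rel.
\end{equation}
Let $\xi_\nu(\theta)$ be the expectile of $F$ under $P_\theta$. The goal is to minimize $\xi_\nu$ over $\Theta$.

\section{Policy evaluation for expectiles}\label{sec:evaluation}

Let $X_1,\dots,X_m$ be independent copies of $X$. Their empirical expectile $\hat\xi$ solves $\sum_i l_\nu(X_i-\hat\xi)=0$. Write $I(x,y)=(\min\{x,y\},\max\{x,y\}]$, and let
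\[
q=\frac1m\sum_{i=1}^m\indic{X_i\in I(\xi,\hat\xi)}
\]
be the fraction of samples lying between the true and estimated expectiles.

\begin{theorem}\label{thm:estimation}
If $X$ has finite variance, then
\begin{equation}\label{eq:mse}
\Exp[(\hat\xi-\xi)^2]\le\frac{\kappa^2\Var(X)}{m}.
\end{equation}
If $X$ also has a density bounded by $p_{\max}$, then
\begin{equation}\label{eq:count}
\Exp[q^2]\le\frac2m\left(1+\kappa^2p_{\max}^2\Var(X)\right).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:estimation}.
\end{proof}

The concentration and minimax bounds in \citet{patel} play no role in the convergence of ESPG, and we do not revisit them.

\section{Policy optimization for expectiles}\label{sec:optimization}

\subsection{Policy gradient theorem for expectiles}

We use the assumptions of \citet{patel}, with their numbering. Our $B$ is their $F_{\max}$.

\begin{assumption}\label{asm:regular}
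The map $\theta\mapsto\log\pi_\theta(a|s)$ is $C^2$ for all $s$ and $a$.
\end{assumption}
\begin{assumption}\label{asm:cost}
$|F|\le B$ on $\T$.
\end{assumption}
\begin{assumption}\label{asm:score}
$\|g_\theta\|\le S$ on $\T$, for all $\theta\in\Theta$.
\end{assumption}
\begin{assumption}\label{asm:lipschitz}
$\|g_{\theta}-g_{\theta'}\|\le L_G\|\theta-\theta'\|$ on $\T$, for all $\theta,\theta'\in\Theta$.
\end{assumption}
\begin{assumption}\label{asm:density}
Under each $P_\theta$, the cost $F$ has a density bounded by $p_{\max}$.
\end{assumption}
The policy gradient theorem needs only the following consequence of Assumption~\ref{asm:density}.
\begin{assumptionp}
$P_\theta(F=\xi_\nu(\theta))=0$ for all $\theta\in\Theta$.
\end{assumptionp}

Let $P$ be any probability measure on $\T$, possibly an empirical one, and let $\xi_P$ be the expectile of $F$ under $P$. For bounded measurable $g:\T\to\Rel^d$, define
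\[
W_P=l'_\nu(F-\xi_P),\qquad
\Gamma_P(g)=\frac{\Exp_P[W_P\,(F-\xi_P)\,g]}{\Exp_P[W_P]}.
\]
Reweight $P$ by the density $W_P/\Exp_P[W_P]$. Under the new measure, $F$ has mean $\xi_P$ and standard deviation at most $B$, and $(F-\xi_P)g$ has mean $\Gamma_P(g)$. Hence
\begin{equation}\label{eq:bounded}
|\xi_P|\le B,\qquad \|\Gamma_P(g)\|\le B\sup_{\T}\|g\|.
\end{equation}

\begin{theorem}\label{thm:gradient}
Under Assumptions \ref{asm:regular}--\ref{asm:score} and 5$'$, the function $\xi_\nu$ is differentiable, and
\[
\nabla\xi_\nu(\theta)=\Gamma_{P_\theta}(g_\theta)
=\frac{\Exp_\theta[l_\nu(F-\xi_\nu(\theta))\,g_\theta]}{\Exp_\theta[l'_\nu(F-\xi_\nu(\theta))]}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gradient}.
\end{proof}

The next inequality describes the effect of changing the measure. Its three terms account for the change in averaging, the shift of the expectile, and the mass that crosses the kink.

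\begin{lemma}\label{lem:compare}
Suppose $|F|\le B$ and $\|g\|\le S$. Given $P$, set $V=\delta^{-1}W_P\,[(F-\xi_P)g-\Gamma_P(g)]$. Then $\Exp_P[V]=0$, $\|V\|\le3\kappa BS$, and every probability measure $Q$ on $\T$ satisfies
\begin{equation}\label{eq:compare}
\|\Gamma_Q(g)-\Gamma_P(g)\|\le\|\Exp_Q[V]\|+S\,|\xi_Q-\xi_P|+3(\kappa-1)BS\;Q\big(F\in I(\xi_P,\xi_Q)\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

Taking $Q$ to be the law of a second policy gives smoothness.

\begin{lemma}\label{lem:smooth}
Under Assumptions \ref{asm:regular}--\ref{asm:density}, the gradient $\nabla\xi_\nu$ is Lipschitz on $\Theta$ with constant
\[
L_0=BL_G+(3\kappa+1)BS^2+3(\kappa-1)p_{\max}B^2S^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

\subsection{Expectile gradient estimation}

Draw $\tau_1,\dots,\tau_m$ independently from $P_\theta$. Let $\hat P$ be their empirical measure, and let $\hat\xi=\xi_{\hat P}$. The estimator of \citet{patel} is
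\[
\widehat{\nabla\xi}{}^{\,m}_{\nu,\theta}
=\frac{\sum_{j}l_\nu(F(\tau_j)-\hat\xi)\,g_\theta(\tau_j)}{\sum_{j}l'_\nu(F(\tau_j)-\hat\xi)}
=\Gamma_{\hat P}(g_\theta).
\]
Its error is therefore covered by Lemma~\ref{lem:compare} with $Q=\hat P$.

\begin{theorem}\label{thm:gradmse}
Under Assumptions \ref{asm:regular}--\ref{asm:density}, for all $\theta\in\Theta$ and $m\ge1$,
\[
\Exp\big\|\widehat{\nabla\xi}{}^{\,m}_{\nu,\theta}-\nabla\xi_\nu(\theta)\big\|^2\le\frac{C_0}{m},
\qquad
C_0=B^2S^2\left[32\kappa^2+36(\kappa-1)^2(1+\kappa^2p_{\max}^2B^2)\right].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gradmse}.
\end{proof}

\subsection{Expectile-sensitive policy gradient (ESPG) algorithm}

Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$. From $\theta_1\in\Theta$, with step size $\eta>0$, ESPG iterates
\[
\theta_{i+1}=\Pi_\Theta\big(\theta_i-\eta\,\widehat{\nabla\xi}{}^{\,m}_{\nu,\theta_i}\big),\qquad i=1,\dots,N,
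\]
using $m$ fresh trajectories at each step. It returns $\theta_R$, where $R$ is uniform on $\{1,\dots,N\}$ and independent of the run. Stationarity is measured by the gradient mapping $\mathcal P_\Theta(\theta,y,\eta)=\eta^{-1}[\theta-\Pi_\Theta(\theta-\eta y)]$.

In our notation, the constants in the theorem of \citet{patel} are
\begin{align*}
L_\xi&=2\kappa^2BL_G+(2\kappa^3+4\kappa^2-2\kappa)BS^2+4\kappa^2(\kappa-1)p_{\max}B^2S^2,\\
C&=\kappa^2B^2S^2\left[16+64\kappa^2+16(\kappa-1)^2(1+4\kappa^2p_{\max}^2B^2)\right].
\end{align*}
Their theorem is the last assertion of the following result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:regular}--\ref{asm:density} hold, and let $\xi^*=\inf_\Theta\xi_\nu$. If $2\eta L_0\le1$, then for all $m,N\ge1$,
\begin{equation}\label{eq:main}
\Exp\big\|\mathcal P_\Theta(\theta_R,\nabla\xi_\nu(\theta_R),\eta)\big\|^2
\le\frac{4[\xi_\nu(\theta_1)-\xi^*]}{\eta N}+\frac{6C_0}{m}.
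\end{equation}
Moreover, $L_0\le L_\xi$ and $C_0\le C/\kappa^2$. In particular, if $m=\lceil\sqrt N\rceil$ and $\eta=1/\sqrt N\le1/(2L_\xi)$, then
\[
\Exp\big\|\mathcal P_\Theta(\theta_R,\nabla\xi_\nu(\theta_R),\eta)\big\|^2
\le\frac{8[\xi_\nu(\theta_1)-\xi^*]}{\sqrt N}+\frac{6C}{\sqrt N}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\section{Conclusions}

We reproved the convergence theorem for ESPG, together with the results on which it rests. The gradient formula follows from the residual bound \eqref{eq:residual}. Smoothness and the estimation error are two instances of \eqref{eq:compare}, and no uniform convergence theorem is needed. The shorter argument also reduces the MSE constant by a factor of at least $\kappa^2$, which is $81$ at $\nu=0.9$.

\appendix

\section{Proof of Theorem \ref{thm:estimation}}\label{app:estimation}
\begin{proof}
Applying \eqref{eq:residual} to the empirical law with $k=\xi$ gives $\delta|\hat\xi-\xi|\le|m^{-1}\sum_i l_\nu(X_i-\xi)|$. The summands are independent and centered. Each has variance at most $\kappa^2\delta^2\Var(X)$, because $l_\nu$ is $\kappa\delta$-Lipschitz and $2\Var(Y)=\Exp[(Y-Y')^2]$ for an independent copy $Y'$ of $Y$. This proves \eqref{eq:mse}.

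For \eqref{eq:count} we may take $m\ge3$, since $q\le1$. Let $\tilde\xi$ be the empirical expectile of $X_3,\dots,X_m$, and suppose that $X_1,X_2\in I(\xi,\hat\xi)$. If $\hat\xi>\xi$, then $X_1,X_2\le\hat\xi$, so $\sum_{i\ge3}l_\nu(X_i-\hat\xi)\ge0$ and hence $\tilde\xi\ge\hat\xi$. If $\hat\xi<\xi$, these inequalities reverse. In both cases $X_1,X_2\in I(\xi,\tilde\xi)$. As $X_1$, $X_2$ and $\tilde\xi$ are independent, the density bound and \eqref{eq:mse} give
\[
\mathbb P\big(X_1,X_2\in I(\xi,\hat\xi)\big)\le p_{\max}^2\,\Exp[(\tilde\xi-\xi)^2]\le\frac{\kappa^2p_{\max}^2\Var(X)}{m-2}.
\]
Expanding the square and using symmetry, $\Exp[q^2]\le\frac1m+\frac{m-1}{m}\,\mathbb P\big(X_1,X_2\in I(\xi,\hat\xi)\big)$. Since $\frac{m-1}{m-2}\le2$, we obtain \eqref{eq:count}.
\end{proof}

\section{Proof of Theorem \ref{thm:gradient}}\label{app:gradient}

For $\theta,\theta+h\in\Theta$, the density of $P_{\theta+h}$ with respect to $P_\theta$ is $\rho_h=\prod_t\pi_{\theta+h}(a_t|s_t)/\pi_\theta(a_t|s_t)$. It has mean one under $P_\theta$, and $\frac{d}{dr}\rho_{rh}=\rho_{rh}\langle g_{\theta+rh},h\rangle$. Integration over $r\in[0,1]$ yields
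\begin{equation}\label{eq:ratio}
|\log\rho_h|\le S\|h\|,\qquad \Exp_\theta|\rho_h-1|\le S\|h\|.
\end{equation}

\begin{proof}
Write $\xi=\xi_\nu(\theta)$ and $\Gamma=\Gamma_{P_\theta}(g_\theta)$, and consider the random function
\[
\phi(h)=\rho_h\,l_\nu\big(F-\xi-\langle\Gamma,h\rangle\big).
\]
Outside the null event $\{F=\xi\}$, it is differentiable at $0$, with $\nabla\phi(0)=l_\nu(F-\xi)g_\theta-l'_\nu(F-\xi)\Gamma$. Both $\phi(0)$ and $\nabla\phi(0)$ have mean zero under $P_\theta$, by the definitions of $\xi$ and $\Gamma$. Also, $|\phi(h)-\phi(0)|\le\rho_h\|\Gamma\|\|h\|+2B|\rho_h-1|$, which is $O(\|h\|)$ uniformly on $\T$ by the first bound in \eqref{eq:ratio}. Dominated convergence, applied to $[\phi(h)-\phi(0)-\langle\nabla\phi(0),h\rangle]/\|h\|$, gives $\Exp_\theta[\phi(h)]=o(\|h\|)$. Now apply \eqref{eq:residual} under $P_{\theta+h}$ with $k=\xi+\langle\Gamma,h\rangle$:
\[
\delta\,\big|\xi_\nu(\theta+h)-\xi-\langle\Gamma,h\rangle\big|\le\big|\Exp_\theta[\phi(h)]\big|=o(\|h\|).\qedhere
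\]
\end{proof}

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}
\begin{proof}
Let $U=(F-\xi_P)g-\Gamma_P(g)$, so that $\delta V=W_PU$. By \eqref{eq:bounded}, $\|U\|\le3BS$, and hence $\|V\|\le3\kappa BS$. The definition of $\Gamma_P(g)$ says that $\Exp_P[V]=0$. On $\T$ we have the identity
\[
W_Q\big[(F-\xi_Q)g-\Gamma_P(g)\big]=\delta V+(\xi_P-\xi_Q)W_Q\,g+(W_Q-W_P)U.
\]
Take expectations under $Q$ and divide by $\Exp_Q[W_Q]\ge\delta$. The left side becomes $\Gamma_Q(g)-\Gamma_P(g)$. Since $\|\Exp_Q[W_Qg]\|\le S\,\Exp_Q[W_Q]$ and $|W_Q-W_P|=(\kappa-1)\delta\,\indic{F\in I(\xi_P,\xi_Q)}$, the three terms on the right are bounded in norm by the three terms in \eqref{eq:compare}.
\end{proof}

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $P=P_\theta$, $Q=P_{\theta+h}$ and $g=g_\theta$. By \eqref{eq:ratio},
\[
\|\Exp_Q[V]\|=\|\Exp_\theta[(\rho_h-1)V]\|\le3\kappa BS^2\|h\|.
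\]
Theorem~\ref{thm:gradient} and \eqref{eq:bounded} give $\|\nabla\xi_\nu\|\le BS$. Thus $|\xi_Q-\xi_P|\le BS\|h\|$, and so $Q(F\in I(\xi_P,\xi_Q))\le p_{\max}BS\|h\|$. Finally, $\|\Gamma_Q(g_{\theta+h})-\Gamma_Q(g_\theta)\|\le BL_G\|h\|$, by linearity and \eqref{eq:bounded}. Adding this to \eqref{eq:compare} gives $\|\nabla\xi_\nu(\theta+h)-\nabla\xi_\nu(\theta)\|\le L_0\|h\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:gradmse}}\label{app:gradmse}
\begin{proof}
Apply Lemma~\ref{lem:compare} with $P=P_\theta$, $Q=\hat P$ and $g=g_\theta$. Then $\Exp_Q[V]$ is an average of $m$ independent centered vectors of norm at most $3\kappa BS$. The other two terms in \eqref{eq:compare} are bounded by Theorem~\ref{thm:estimation}, with $X=F$ and $\Var(F)\le B^2$. The triangle inequality in $L^2$ gives
\[
\Big(\Exp\big\|\widehat{\nabla\xi}{}^{\,m}_{\nu,\theta}-\nabla\xi_\nu(\theta)\big\|^2\Big)^{1/2}
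\le\frac{BS}{\sqrt m}\Big[3\kappa+\kappa+3(\kappa-1)\sqrt{2(1+\kappa^2p_{\max}^2B^2)}\Big].
\]
Square this and use $(4\kappa+y)^2\le32\kappa^2+2y^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Fix $i$. Let $y=\nabla\xi_\nu(\theta_i)$, and let $y+e$ be its estimate. Put $u=\mathcal P_\Theta(\theta_i,y,\eta)$ and $v=\mathcal P_\Theta(\theta_i,y+e,\eta)$, so that $\theta_{i+1}=\theta_i-\eta v$. The projection is nonexpansive and satisfies $\langle x-\Pi_\Theta x,\theta_i-\Pi_\Theta x\rangle\le0$ for all $x$. These facts give $\|u-v\|\le\|e\|$ and $\langle y+e,v\rangle\ge\|v\|^2$. By Lemma~\ref{lem:smooth} and $2\eta L_0\le1$,
\[
\frac{\xi_\nu(\theta_i)-\xi_\nu(\theta_{i+1})}{\eta}
\ge\langle y,v\rangle-\tfrac14\|v\|^2
\ge\tfrac34\|v\|^2-\|e\|\|v\|
\ge\tfrac12\|v\|^2-\|e\|^2.
\]
Therefore
\[
\|u\|^2\le2\|v\|^2+2\|e\|^2\le\frac4\eta\big[\xi_\nu(\theta_i)-\xi_\nu(\theta_{i+1})\big]+6\|e\|^2.
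\]
Theorem~\ref{thm:gradmse}, applied conditionally on $\theta_i$, gives $\Exp\|e\|^2\le C_0/m$. Take expectations and average over $i$. The sum telescopes, and \eqref{eq:main} follows.

It remains to compare constants. Since $\kappa\ge1$, we have $L_0\le L_\xi$ term by term. The bound $C_0\le C/\kappa^2$ follows from $32\kappa^2+36(\kappa-1)^2\le64\kappa^2+16(\kappa-1)^2$ and, for the terms containing $p_{\max}$, from $36\le64$. Substituting $\eta=1/\sqrt N$ and $m\ge\sqrt N$ in \eqref{eq:main} gives the last assertion.
\end{proof}

\end{document}
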